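# A Counting Proof of the Oracle Inequality for Neyman–Pearson Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scott and Nowak proved that Neyman–Pearson structural risk minimization (NP-SRM) nearly respects a prescribed false alarm level while its miss probability obeys an oracle inequality. Their argument rests on a lemma of Cannon *et al.* and on the Vapnik–Chervonenkis (VC) inequality. We give a short proof from first principles that uses neither. The idea is to withhold a few points from the learner and count, in two ways, how often the learned classifier errs on all of them. No random signs, moment generating functions, or concentration inequalities are needed. The proof covers every sample size with the original tolerances, and also with tolerances half as large. We then treat finite classes and give brief derivations of strong consistency and of the rates for dyadic decision trees.**

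***Index Terms*—Double counting, Neyman–Pearson (NP) classification, oracle inequalities, structural risk minimization.**

## I. Introduction

A Neyman–Pearson (NP) learner tries to miss as few targets as possible while holding its false alarm probability near a level $\alpha$. The central guarantee for such learners is the oracle inequality of Scott and Nowak [1, Theorem 5], from which they derive their consistency and rate theorems. This paper proves that inequality by an elementary count. The complete argument occupies Sections II and III-A and invokes no outside theorem.

### A. Motivation

The difficulty is that the learned classifier depends on the data. The usual remedy is to show that every classifier under consideration has empirical errors close to its true errors. Once this is granted the oracle inequality follows quickly, so most of the work lies inside the uniform convergence theorem.

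Less is needed. Given the labels, each conclusion compares one error probability with a *fixed* level $b$. A classifier with error at least $b$ errs on all of $r$ fresh points with probability at least $b^r$. On the other hand, a classifier with few errors in a pool of points errs on all of very few $r$-subsets of the pool. Comparing these two facts replaces both the symmetrization inequalities and the tail bound of the usual proof.

### B. Previous Work

Cannon *et al.* [2] reduced NP empirical risk minimization (NP-ERM) to uniform convergence. Scott and Nowak [1] added model selection and tolerances that depend on the class counts. Later analyses for VC classes [3]–[5] also rely on uniform convergence. From [1] and [2] we keep the conditioning on labels, the sum over model classes, and the comparison with a feasible competitor.

Every proof listed below uses a polynomial bound on the number of traces of a VC class [6], [7]. They differ in what else they need.

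| Proof of the deviation bound | Further ingredients |
|---|---|
| Textbook proof [8, Ch. 12], used in [1] | Extra sample, Chebyshev's inequality, random signs, Hoeffding's inequality |
| Convexity proof (see [9], and recently [10]) | Extra sample, Jensen's inequality, random signs, a sub-Gaussian moment bound |
| Csikós and Mustafa [11], for finite set systems | Chernoff's bound, induction on the accuracy |
| Leboeuf *et al.* [12] | Extra sample, a binomial lower bound, hypergeometric tail inversion |
| This paper | Extra sample, the inequality $\binom sr/\binom Nr\le(s/N)^r$ |

The convexity proof is the shortest earlier one we know. The closest to ours is [12], which also varies the size of the extra sample and averages over subsets. The extra sample itself is due to Vapnik and Chervonenkis [6]. Asking whether $r$ trials *all* succeed is a device from the proofs of Chernoff bounds in [13] and [14]. We have not seen these ideas combined as in Lemma 2. Our contribution is that proof and its use in the NP setting; sharper deviation bounds are known [10], [12].

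### C. Notation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (i.i.d.) in $\mathcal X\times\{0,1\}$. For $j=0,1$, write $\pi_j$ for the probability of label $j$, $P_j$ for the law of $X$ given that label, and $n_j$ for the number of examples carrying it. For a measurable classifier $h:\mathcal X\to\{0,1\}$, put

$$R_j(h)=P_j(h\ne j),\qquad \widehat R_j(h)=\frac{|\{i:Y_i=j,\ h(X_i)\neq j\}|}{n_j}.$$

Thus $R_0$ is the false alarm probability and $R_1$ is the miss probability. Fix $\alpha\in[0,1]$ and let $R_1^*=\inf\{R_1(h):R_0(h)\le\alpha\}$.

We are given sets of classifiers $\mathcal H^1,\mathcal H^2,\dots$, an integer $K=K(n)$, and $\delta_0,\delta_1\in(0,1)$. Put $\mathcal H^k_0=\{h\in\mathcal H^k:R_0(h)\le\alpha\}$. Logarithms are natural, and $\inf\emptyset=\infty$.

### D. Problem Statement

Given tolerances $\epsilon_j(k)$, call a pair $(k,h)$ with $k\le K$ and $h\in\mathcal H^k$ *feasible* if

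$$\widehat R_0(h)\le\alpha+\tfrac12\epsilon_0(k).$$

NP-SRM returns a feasible pair $(\widehat k,\widehat h_n)$ minimizing $\widehat R_1(h)+\frac12\epsilon_1(k)$. Minimizing first over $h$ and then over $k$ gives the two-step form in [1]. Ties may be broken in any way that makes $\widehat k$ and $\widehat h_n(x)$ measurable functions of the sample and $x$. If no pair is feasible, set $\widehat h_n\equiv0$. If $n_j=0$, set $\widehat R_j=0$ and $\epsilon_j(k)=\infty$.

Write $\bar\epsilon_j=\max_{k\le K}\epsilon_j(k)$. Our aim is to show that, with probability at least $1-\delta_0-\delta_1$,

$$R_0(\widehat h_n)\le\alpha+\bar\epsilon_0 \tag{1}$$

and

$$R_1(\widehat h_n)\le\min_{k\le K}\Big(\epsilon_1(k)+\inf_{h\in\mathcal H_0^k}R_1(h)\Big). \tag{2}$$

## II. A Counting Bound for VC Classes

We identify subsets of $\{1,\dots,N\}$ with binary words. A family of words *shatters* a set of coordinates if it displays every pattern there. Its VC dimension is the largest size of a shattered set. The first lemma is a weak form of a classical bound [6], [7].

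*Lemma 1:* A family $\mathcal F\subseteq\{0,1\}^N$ of VC dimension at most $V$ has at most $(N+1)^V$ members.

*Proof:* We induct on $V$. Two distinct words shatter a coordinate, which settles $V=0$.

Let $V\ge1$ and $\mathcal F\ne\emptyset$. The prefixes of the words form a tree with $|\mathcal F|$ leaves, so exactly $|\mathcal F|-1$ prefixes have two children. Those of length $i<N$ shatter no $V$ coordinates, since otherwise $\mathcal F$ would shatter these together with coordinate $i+1$. By induction there are at most $(i+1)^{V-1}\le N^{V-1}$ of them. Hence $|\mathcal F|\le1+N^V\le(N+1)^V$. □

The next lemma is the heart of the proof.

*Lemma 2:* Let $\mathcal A$ be a class of sets of VC dimension at most $V$. A measurable rule examines $m\ge1$ i.i.d. points with law $P$ and returns either a member of $\mathcal A$ or nothing. Fix $b\in\mathbb R$ and $t>0$. Let $q$ be the probability that the rule returns a set $A$ that has $P(A)\ge b$ but contains at most $m(b-t)$ of the points. Then

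$$q\le2(2m)^Ve^{-mt^2/4}.$$

*Proof:* We may assume $t\le b\le1$, since otherwise $q=0$. Let $r=\lfloor mt/2\rfloor<m$, and draw $N=m+r$ i.i.d. points $x_1,\dots,x_N$. For each $r$-subset $G$ of the indices, run the rule on the $m$ points outside $G$. Call $G$ *captured* if the returned set contains at most $m(b-t)$ of those points and all $r$ withheld points.

The withheld points are independent of the returned set. The expected fraction of $r$-subsets that are captured is therefore at least $qb^r$.

Now fix the points. Each captured $G$ lies in a trace $\{i:x_i\in A\}$, $A\in\mathcal A$, of size

$$s\le m(b-t)+r\le N(b-t/2).$$

One such trace contains a fraction $\binom sr/\binom Nr\le(s/N)^r\le(b-t/2)^r$ of all $r$-subsets. By Lemma 1 there are at most $(2m)^V$ traces. Hence

$$qb^r\le(2m)^V(b-t/2)^r.$$

Since $b\le1$, this gives $q\le(2m)^V(1-t/2)^r$. Finally, $(1-t/2)^r\le2(1-t/2)^{r+1}\le2e^{-mt^2/4}$. □

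## III. The Oracle Inequality for NP-SRM

### A. VC Classes

Let $\mathcal H^k$ have VC dimension $V_k$, with $V_1<V_2<\cdots$, and set

$$\epsilon_j(k)=\sqrt{c\,\frac{V_k\log n_j+k\log2+\log(8/\delta_j)}{n_j}}. \tag{3}$$

*Theorem 1:* Let $c\ge32$. For every distribution and every $n$, NP-SRM with tolerances (3) satisfies both (1) and (2) with probability at least $1-\delta_0-\delta_1$.

Here $\bar\epsilon_0=\epsilon_0(K)$. Taking $c=128$ and subtracting $R_1^*$ from both sides of (2) gives exactly [1, Theorem 5].

*Proof:* Condition on the labels. The tolerances are then constants, and the two classes supply independent i.i.d. samples. If $n_0=0$, then (1) and feasibility are automatic, and if $n_1=0$, then (2) is automatic. So the estimates below are needed only when $n_j\ge1$.

With $m=n_j$, $V=V_k$, and $t=\frac12\epsilon_j(k)$, the probability in Lemma 2 satisfies

$$q\le\delta_j2^{-k-1}. \tag{4}$$

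Indeed, if $m=1$, then $t>1$ and $q=0$. If $m\ge2$, then $(2m)^V\le m^{2V}$, and (3) gives $q\le2(\delta_j2^{-k}/8)^2$.

Put $U_j(k,h)=\widehat R_j(h)+\frac12\epsilon_j(k)$. For every constant $b$ and every fixed pair $(k,h)$,

$$\mathbb P\big(U_j(\widehat k,\widehat h_n)\le b\le R_j(\widehat h_n)\big)\le\delta_j/2, \tag{5}$$

$$\mathbb P\big(\widehat R_j(h)\ge R_j(h)+\tfrac12\epsilon_j(k)\big)\le\delta_j/2. \tag{6}$$

The event in (5) includes the existence of a feasible pair. To prove (5), fix the other class's sample, apply (4) to the rule that returns the error set $\{\widehat h_n\ne j\}$ when $\widehat k=k$, and sum over $k$. To prove (6), apply (4) to the rule that always returns $\{h=j\}$, at level $1-R_j(h)$.

*False alarms.* The default classifier satisfies (1). A feasible output has $U_0(\widehat k,\widehat h_n)\le\alpha+\bar\epsilon_0$. By (5), inequality (1) fails with probability at most $\delta_0/2$.

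*Misses.* Let $B$ be the right side of (2), which we may assume finite, and let $b>B$. Fix $k\le K$ and $h\in\mathcal H_0^k$ with $R_1(h)+\epsilon_1(k)\le b$. By (6), except with probability $(\delta_0+\delta_1)/2$, this pair is feasible and

$$U_1(\widehat k,\widehat h_n)\le U_1(k,h)\le R_1(h)+\epsilon_1(k)\le b.$$

By (5), $\mathbb P(R_1(\widehat h_n)\ge b)\le\delta_0/2+\delta_1$. Letting $b\downarrow B$ gives the same bound on the probability that (2) fails.

Add the two failure probabilities and average over the labels. □

### B. Finite Classes

For finite $\mathcal H^k$, with empty classes skipped, the tolerances of [1] are

$$\epsilon_j(k)=\sqrt{2\,\frac{\log|\mathcal H^k|+k\log2+\log(2/\delta_j)}{n_j}}. \tag{7}$$

*Proposition 1:* The conclusion of Theorem 1 also holds with tolerances (7).

*Proof:* Only (4) needs checking. To match the constant in (7) we use Hoeffding's inequality [15], as [1] does. It states that the frequency of a fixed event in $m$ i.i.d. trials falls at least $t$ below its mean with probability at most $e^{-2mt^2}$. Thus $q\le|\mathcal H^k|e^{-2mt^2}=\delta_j2^{-k-1}$. □

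*Remark 1:* For a single class, delete $k\log2$ from (3) or (7). Then (4) becomes $q\le\delta_j/2$, which suffices because there is no sum over $k$. This proves the NP-ERM bounds [1, Theorems 3 and 4].

## IV. Consistency

Letting $K$ grow turns the oracle inequality into almost sure convergence.

*Theorem 2:* Fix a distribution with $\pi_0,\pi_1>0$, and run NP-SRM as in Theorem 1 or Proposition 1. Suppose that

1) $\log(1/\delta_j(n))=o(n)$ and $\sum_n\delta_j(n)<\infty$ for $j=0,1$;
2) $K(n)\to\infty$;
3) $V_{K(n)}=o(n/\log n)$ for VC classes, or $\max_{k\le K(n)}(k+\log|\mathcal H^k|)=o(n)$ for finite classes;
4) $\inf_k\inf_{h\in\mathcal H_0^k}R_1(h)=R_1^*$.

Then, almost surely,

$$\limsup_{n\to\infty}R_0(\widehat h_n)\le\alpha\qquad\text{and}\qquad\lim_{n\to\infty}R_1(\widehat h_n)=R_1^*.$$

See Appendix I for the proof. Assuming 4) for every distribution gives [1, Theorem 6], where the false alarm limit must likewise be read as an upper limit. For finite classes, [1] lists only $\log|\mathcal H^{K(n)}|=o(n)$. Its argument also needs all the tolerances to vanish, and 3) makes this explicit.

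*Remark 2:* Assumption 4) is a real restriction. Take histograms on $[0,1]$ and $0<\alpha<1$. Let $P_1$ be a point mass and $P_0=\alpha P_1+(1-\alpha)\lambda$, where $\lambda$ is Lebesgue measure. Then $R_1^*=0$, but every histogram with $R_0\le\alpha$ has $R_1=1$. This is why we state the theorem for one distribution at a time.

## V. Rates for Dyadic Decision Trees

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Let $g^*$ be an optimal classifier at level $\alpha$, and put $G^*=\{g^*=1\}$. The box-counting assumptions of [1] are as follows.

**A0:** $P_1(A)\le c_0\lambda(A)$ for every measurable $A$.

**A1:** For every integer $M\ge1$, the boundary $\partial G^*$ meets at most $c_1M^{d-1}$ cells of the regular grid of side $1/M$.

A dyadic decision tree repeatedly bisects cells along coordinate directions and labels each leaf 0 or 1. Let $\mathcal H^k$ consist of the trees with $k$ leaves in which no path splits any coordinate more than $L(n)$ times.

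*Theorem 3:* Use tolerances (7), and suppose that

1) $n^{1/(d+1)}=O(2^{L(n)})$;
2) $K(n)\asymp n^{(d-1)/(d+1)}$;
3) $\delta_j(n)=O(n^{-1/2})$ and $\log(1/\delta_j(n))=O(\log n)$.

Then, uniformly over $\alpha$ and all distributions satisfying **A0** and **A1**,

$$\mathbb ER_0(\widehat h_n)\le\alpha+O\big(\pi_0^{-1/2}n^{-1/(d+1)}\big),$$

$$\mathbb ER_1(\widehat h_n)\le R_1^*+O\big(\pi_1^{-1/2}n^{-1/(d+1)}\big).$$

This is [1, Theorem 7], with the dependence on the class probabilities displayed; the proof in [1] absorbs it into the constants. Our proof is in Appendix II.

## VI. Conclusion

The oracle inequality for NP-SRM over VC classes follows from one count of withheld subsets. The same count controls the learned classifier and its competitor, so no separate concentration bound is needed. It also takes no supremum over a class of classifiers, so measurability is required only of the learner.

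## Appendix I: Proof of Theorem 2

By the Borel–Cantelli lemma, almost surely (1) and (2) hold for all large $n$. By the strong law of large numbers, $n_j/n\to\pi_j$. Assumptions 1) and 3) then give $\bar\epsilon_j\to0$, using $K\le V_K+1$ in the VC case.

Thus (1) yields $\limsup R_0(\widehat h_n)\le\alpha$. Every fixed $h\in\mathcal H_0^k$ eventually competes in (2), so $\limsup R_1(\widehat h_n)\le R_1(h)$. By 4), $\limsup R_1(\widehat h_n)\le R_1^*$.

For the lower bound we use Lyapunov's theorem [16]: the range of a finite, countably additive, $\mathbb R^2$-valued measure is compact, whether or not it has atoms. Applied to $(P_0,P_1)$, it shows that every limit point of $(R_0(\widehat h_n),R_1(\widehat h_n))$ equals $(R_0(g),R_1(g))$ for some classifier $g$. Since $R_0(g)\le\alpha$, we have $R_1(g)\ge R_1^*$. □

## Appendix II: Proof of Theorem 3

Put $\rho=n^{-1/(d+1)}$ and take $n$ large. Constants may depend on $d$, $c_0$, $c_1$, and the parameter sequences.

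*Tolerances.* Listing its nodes in preorder encodes a tree with $k$ leaves as a word of length $2k-1$ over $d+2$ symbols. Hence $\log|\mathcal H^k|\le2k\log(d+2)$. Since $\log n=O(K)$, there is $C\ge1$ with $\min(1,\bar\epsilon_j)^2\le CK/(n_j+1)$. For the binomial variable $n_j$,

$$\mathbb E\frac1{n_j+1}=\frac{1-(1-\pi_j)^{n+1}}{(n+1)\pi_j}\le\frac1{n\pi_j}.$$

Jensen's inequality now gives $\mathbb E\min(1,\bar\epsilon_j)=O(\pi_j^{-1/2}\rho)$.

*A competitor.* As in [1], we refine along the boundary. Let $M=2^J$ be the largest power of two with $M\le2^L$ and $1+3c_1M^{d-1}\le K$. Then $1/M=O(\rho)$.

Starting from the unit cube, perform $J$ rounds, each dividing every cube that meets $\partial G^*$ into its $2^d$ subcubes. By **A1**, the number of leaves is at most

$$1+(2^d-1)c_1\sum_{\ell<J}2^{\ell(d-1)}\le1+3c_1M^{d-1}\le K.$$

Let $h$ equal 1 exactly on the leaves contained in $G^*$. Then $h\le g^*$, so $R_0(h)\le\alpha$. A leaf on which $h$ differs from $g^*$ is connected and meets both $G^*$ and its complement. It therefore meets $\partial G^*$ and has side $1/M$. By **A0** and **A1**, $R_1(h)\le R_1^*+c_0c_1/M$.

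*Combining the bounds.* All errors lie in $[0,1]$, so Proposition 1 gives

$$\mathbb ER_0(\widehat h_n)\le\alpha+\mathbb E\min(1,\bar\epsilon_0)+\delta_0+\delta_1,$$

$$\mathbb ER_1(\widehat h_n)\le R_1(h)+\mathbb E\min(1,\bar\epsilon_1)+\delta_0+\delta_1.$$

Since $\delta_j=O(\rho)$, the theorem follows. □

## References

[1] C. Scott and R. Nowak, "A Neyman–Pearson approach to statistical learning," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, pp. 3806–3819, 2005.

[2] A. Cannon, J. Howse, D. Hush, and C. Scovel, "Learning with the Neyman–Pearson and min-max criteria," Los Alamos National Laboratory, Tech. Rep. LA-UR-02-2951, 2002.

[3] C. Scott, "Performance measures for Neyman–Pearson classification," *IEEE Trans. Inf. Theory*, vol. 53, no. 8, pp. 2852–2863, 2007.

[4] G. Blanchard, G. Lee, and C. Scott, "Semi-supervised novelty detection," *J. Mach. Learn. Res.*, vol. 11, pp. 2973–3009, 2010.

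[5] M. M. Kalan and S. Kpotufe, "Distribution-free rates in Neyman–Pearson classification," arXiv:2402.09560, 2024.

[6] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, no. 2, pp. 264–280, 1971.

[7] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, pp. 145–147, 1972.

[8] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[9] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. New York: Springer, 2001.

[10] F. Portier, "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719, 2026.

[11] M. Csikós and N. H. Mustafa, "Optimal approximations made easy," arXiv:2008.08970, 2020.

[12] J.-S. Leboeuf, F. LeBlanc, and M. Marchand, "Improving generalization bounds for VC classes using the hypergeometric tail inversion," arXiv:2111.00062, 2021.

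[13] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, vol. 8, no. 2, pp. 223–250, 1995.

[14] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," in *Proc. APPROX/RANDOM*, 2010, pp. 617–631.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[16] P. R. Halmos, "The range of a vector measure," *Bull. Amer. Math. Soc.*, vol. 54, pp. 416–421, 1948.
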